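\documentclass[conference]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Nb}{{\mathbb{N}}}
\newcommand{\Zb}{{\mathbb{Z}}}
\newcommand{\Qb}{{\mathbb{Q}}}
\newcommand{\Fc}{{\mathcal{F}}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}{\operatorname{step}}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Limits to estimation for ergodic processes\\ with a known forecaster}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Takahashi showed that no countable class of sequential estimators can estimate the distribution of every binary ergodic process to every prescribed accuracy.
We show that this remains true when the conditional law of the next symbol given the past is known, and only the probability of the symbol 1 is to be estimated.
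We construct one computable transition kernel, uniformly close to a fair coin and with variations \(O(n^{-1/2})\), such that every countable class of estimators fails on some ergodic process with this kernel.
For strictly positive kernels the order \(n^{-1/2}\) is best possible: if the variations are \(o(n^{-1/2})\), then the whole distribution is estimated by a computable estimator.
\end{abstract}
\begin{IEEEkeywords}
ergodic process, nonparametric estimation, forecasting, \(g\)-measure, computable function.
\end{IEEEkeywords}

\section{Introduction}\label{sec-intro}
Let \(P\) be the law of a stationary binary process \((X_t)_{t\in\Zb}\), of which we observe \(\omega=X_1X_2\cdots\).
Write \(X_s^t=X_s\cdots X_t\) and \(\Nb=\{1,2,\ldots\}\).
The set of finite binary strings is \(S\), the length of \(u\in S\) is \(|u|\), and \(P(u)=P(X_1^{|u|}=u)\).

Following Takahashi \cite{takahashi-long,takahashi}, an \emph{estimator} is a partial function \(f:S\times\Nb\times S\to\Qb\) such that \(f(u,k,v)\), once defined, keeps its value when \(v\) is extended.
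Its value on a long enough prefix of \(\omega\), if there is one, is denoted by \(f(u,k,\omega)\).
Thus \(f\) may read as much data as it likes before it answers.
It \emph{estimates} \(P\) if
\begin{equation}\label{success}
P\bigl(\forall u,k\ \ |P(u)-f(u,k,\omega)|<1/k\bigr)>0,
\end{equation}
where an inequality with an undefined term counts as false.
If a partial computable \(f\) does so, \(P\) is \emph{effectively estimated}.

Takahashi proved that for each countable set of estimators some ergodic process is estimated by none of them.
His process has zero entropy, its conditional probabilities are built from the given estimators, and the proof uses \(P(0^m)\) for all \(m\).
We ask how much one can tell the statistician without removing the obstruction.
Suppose that the law of the next symbol given the past is known, and that it depends only weakly on the remote past, so that forecasting needs no learning at all.
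Can one then estimate at least \(P(1)\)?
We show that the answer is no, and we find the order of dependence on the past at which it changes.

A \emph{kernel} is a continuous function \(g\) from the set of pasts \(\cdots x_{-2}x_{-1}\) to the open interval \((0,1)\).
In particular, kernels are bounded away from 0 and 1.
We write \(g_t\) for \(g(\cdots x_{t-2}x_{t-1})\).
A stationary \(P\) is a \emph{\(g\)-measure} if \(P(X_0=1\mid X_{-\infty}^{-1})=g_0\) a.s.
The \emph{variation} \(\var_n g\) is the largest difference between the values of \(g\) at two pasts with the same last \(n\) symbols.
A kernel is \emph{computable} if an algorithm, given \(k\), produces a rational-valued function of finitely many symbols that is uniformly within \(1/k\) of it.

\begin{theorem}\label{th-1}
For every \(\epsilon>0\) there is a computable kernel \(g\) with
\[
|g-1/2|\le\epsilon,\qquad \var_n g=O(n^{-1/2}),
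\]
which has the following property.
For every countable set \(F\) of estimators there is an ergodic \(g\)-measure \(P\) such that for all \(f\in F\)
\[
P\bigl(\forall k\ \ |P(1)-f(1,k,\omega)|<1/k\bigr)=0.
\]
\end{theorem}

The kernel is chosen before \(F\), so the estimators may be designed for it.
Put \(p(u)=g(\cdots00u)\).
Under any \(g\)-measure, the probability of a 1 after the string \(u\) is an average of \(g\) over pasts ending in \(u\).
Taking for \(F\) the partial computable estimators, we obtain

\begin{corollary}\label{cor-1}
There are a computable \(p:S\to(0,1)\), a constant \(C\), and an ergodic \(P\) that is not effectively estimated, such that a.s.\ for all \(n\ge1\)
\begin{align*}
|p(X_0^{n-1})-P(X_n=1\mid X_0^{n-1})|&\le C/\sqrt n,\\
|p(X_{-n}^{-1})-P(X_0=1\mid X_{-\infty}^{-1})|&\le C/\sqrt n.
\end{align*}
\end{corollary}

In the other direction, a bound on the variations is enough for estimation whenever the kernel determines the process.
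The kernel itself need not be known or computable.

\begin{theorem}\label{th-2}
Let \(\gamma:\Nb\to\Qb\) be computable with \(\gamma(n)\to0\), and let \(\delta>0\).
There is a partial computable estimator for which the probability in (\ref{success}) is at least \(1-\delta\) whenever \(P\) is the only \(g\)-measure of a kernel with \(\var_n g\le\gamma(n)\) for all \(n\).
\end{theorem}

Berger, Conache, Johansson and \"Oberg \cite[Theorem~1]{bcjo} proved that a kernel has only one \(g\)-measure if
\begin{equation}\label{bcjo}
\limsup_n\sqrt n\,\max\{\var_n\log g,\ \var_n\log(1-g)\}<2.
\end{equation}
Such a kernel has \(\var_n g\le c/\lfloor\sqrt n\rfloor\) for some integer \(c\).
So Theorem~\ref{th-2} shows that the order in Theorem~\ref{th-1} cannot be improved.

\begin{corollary}\label{cor-2}
If a kernel \(g\) satisfies (\ref{bcjo}), in particular if \(\var_n g=o(n^{-1/2})\), then its \(g\)-measure is effectively estimated.
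\end{corollary}

We do not determine the critical constant; the one given by our construction is very large.

\begin{remark}
The two inequalities of Corollary~\ref{cor-1} correspond to the two forecasting problems of Cover \cite{cover}; see \cite{morvai-weiss} for a survey, which includes a consistent forward scheme for processes with continuous kernels.
Takahashi \cite{takahashi-long} observed that a process may be effectively estimated and still defeat a given countable set of forward forecasters.
A weak converse can be read off from the work of Hoyrup \cite{hoyrup} on non-effective ergodic decompositions, a phenomenon that goes back to V'yugin \cite{vyugin}.
Hoyrup constructed non-computable ergodic \(P_1,P_2\) whose average \(Q\) is computable.
Then \(P_1\) is not effectively estimated, by the majority argument of \cite{leeuw}, while \(Q\) forecasts \(P_1\) consistently, by \cite{blackwell}.
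This argument gives no uniform rate.
It also cannot give one forecaster for all \(F\), since only countably many ergodic measures are absolutely continuous with respect to a given \(Q\).
\end{remark}

\begin{remark}
The first kernel with several \(g\)-measures is due to Bramson and Kalikow \cite{bramson}.
Berger, Hoffman and Sidoravicius \cite{bhs} gave, for each \(q>2\), an example on four symbols with variations in \(\ell^q\).
An example with a finite left side in (\ref{bcjo}) is asked for in \cite{bcjo}, and our kernel is one.
Theorem~\ref{th-1} needs more than non-uniqueness, however, and even a continuum of ergodic \(g\)-measures would not be enough.
Indeed, for ergodic \(P\) the variance of the frequency of \(u\) over \(2^n\) positions decreases to 0, and it is continuous in \(P\).
By Dini's theorem a compact set of ergodic measures has a common convergence rate, and so a common estimator.
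The set of ergodic \(g\)-measures of our kernel is therefore not \(\sigma\)-compact.
\end{remark}

\begin{remark}
A result of B.~Weiss, reported in \cite{takahashi}, also concerns \(P(1)\) alone.
It gives a stronger kind of failure, but only for weakly universally consistent estimators, and its process has \(P(1)=1/2\).
Theorem~\ref{th-1} makes no assumption on the estimators.
By closing \(F\) under changes of finitely many answers to constants, we see that a.s.\ infinitely many answers are wrong or missing.
\end{remark}

\section{Construction of the kernel}\label{sec-construction}
We first describe the idea.
The kernel has levels \(j=1,2,\ldots\), which work on geometrically growing time scales.
Level \(j\) reads from the recent past two strings \(a_j,b_j\) of length at most \(j\), called registers.
They are obtained from the registers of level \(j-1\) by at most two edits each.
The edits are chosen by comparison with level \(j+1\) and are transmitted through a small bias.
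Only a bounded number of bits is sent each time, so a bias of order \(n^{-1/2}\) at scale \(n\) suffices.
The registers \(a_j\) store a program \(\alpha\).
The registers \(b_j\) store bits \(Y_1,Y_2,\ldots\), each of which is either constant or flips very rarely, as the program dictates.
The number \(P(1)\) will be sensitive to which bits are constant, and a sample will not suffice to decide this.

Markers of growing length and biases of decreasing size are used in \cite{bhs}.
Error correction by erasing and rewriting the end of a string, and its analysis along backward paths, come from interactive coding \cite{schulman,rajagopalan}.
The free symbols below are an instance of the marker method \cite{hedlund}.

\subsection{Markers}
Let \(x\in\{0,1\}^{\Zb}\).
A time \(t\) is \emph{active} if \(x_{t-2}=x_{t-1}=0\).
It is a \emph{\(j\)-slot} if moreover \(x_{t-3}\equiv j\pmod 2\).
For \(m\ge1\), a time \(s\) is an \emph{\(m\)-marker} if
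\[
x_{s-2m-3}^{s-1}=001(\ast1)^m,
\]
where each \(\ast\) is an arbitrary symbol.
The starred positions of a marker are called \emph{free}, and they have \emph{indices} \(0,\ldots,m-1\) from left to right.

Let \((\Fc_t)\) be a filtration such that \(X_{t-1}\) is \(\Fc_t\)-measurable; unless stated otherwise, \(\Fc_t=\sigma(X_r,\,r<t)\).
The process is \emph{admissible} if \(P(X_t=1\mid\Fc_t)\) always lies in \([1/4,3/4]\), and equals \(1/2\) when \(t\) is not active.

\begin{lemma}\label{lem-marker}
(i) The strings of distinct \(m\)-markers do not overlap, and a free position has only one index.

(ii) Changing any set of free symbols preserves the active times, the symbols at active times, the slots and the markers.

(iii) For an admissible process,
\[
2^{-m-6}\le P(s\text{ is an \(m\)-marker}\mid\Fc_{s-2m-3})\le2^{-m}.
\]
\end{lemma}
\begin{proof}
A marker string contains \(00\) only at its start and ends in 1, so two of them cannot overlap.
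It also follows that a free position of index \(i\) is at distance \(2i+1\) from the last active time, while the prescribed 1's are at even distance from it.
This proves (i), and shows that a free symbol lies between two 1's which are not free.
Changing free symbols therefore preserves the occurrences of \(00\) and the symbols next to them.
Markers are determined by the active times and by the symbols at even distance from the last active time, so (ii) follows.
For (iii), the conditional probability of \(001\) lies in \([2^{-6},1]\), and the next \(2m\) symbols of the string are fair.
\end{proof}

\subsection{Constants}
We may assume \(\epsilon\le1/4\).
Put \(R=2^{10}\), \(\Delta=2R+2\) and \(\theta=(2\Delta)^{-8}\).
Choose a positive multiple \(A\) of 6, and then \(H\in\Nb\), such that
\begin{equation}\label{const-1}
4(255/256)^{A/6}+(A+1)2^{21}H^{-2}\le\theta^8.
\end{equation}
For \(M\in\Nb\) and \(j\ge0\) let
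\begin{align*}
m_j&=2M+10j+1,& \ell_j&=2^{m_j-1}=4^MR^j,\\
L_j&=A\ell_j,& \lambda_j&=H/\sqrt{\ell_j}.
\end{align*}
Fix \(M\) so large that \(99\sum_{j\ge1}\lambda_j\le\epsilon\) and
\begin{equation}\label{const-2}
4L_{j+1}\sum_{k>j/2}2^{-\ell_k}\le\theta^{j/2}\quad\text{for all }j\ge1.
\end{equation}
This is possible because the sum in (\ref{const-2}) is at most \(2^{1-4^M32^j}\).
For \(j\ge1\) we then have \(\ell_j\ge H^2\) and \(\ell_j\ge2m_j+3\).

\subsection{Registers and commands}
Regard \(S\) as a tree in which \(u\) is joined to \(u0\) and \(u1\), with graph distance \(\dist\).
Let \(u|j\) be the prefix of \(u\) of length \(\min(j,|u|)\); here \(u\) may be infinite.
If \(y\) is at least as long as \(u\), let \(u\oplus y\) be the string of length \(|u|\) obtained by adding \(y\) to \(u\) modulo 2.
The map \(u\mapsto u\oplus y\) is an isometry, and \(u\mapsto u|j\) does not increase distances.
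Let \(\step(u,w)\) be the vertex at distance \(\min(2,\dist(u,w))\) from \(u\) on the path to \(w\).
For pairs of strings, \(\step\) acts on each coordinate.

A ball of radius 2 has at most 10 vertices.
For \(\mathbf u\in S^2\), fix a computable list \(N(\mathbf u,0),\ldots,N(\mathbf u,99)\), with repetitions allowed, of the pairs whose coordinates are within distance 2 of those of \(\mathbf u\).

Fix a computable \(\pi:\Nb\to\Nb\) that takes every value infinitely often.
For a string \(a\) and \(s\le t\), define \(\phi(a;s,t)\in\{0,1\}^{\Nb}\) by
\[
\phi(a;s,t)_i\equiv\sum_k\#\{\ell_k\text{-markers in }(s,t]\}\pmod2,
\]
where the sum is over those \(k\) with \(\pi(k)=i\) for which the \(k\)th symbol of \(a\) is 1.
We also use this for infinite \(a\) when each sum has at most one term.

We now define, as functions of \(x_{-\infty}^{t-1}\), the \emph{registers} \(a_j(t),b_j(t)\in S\), of length at most \(j\), and the \emph{commands} \(c_j(t)\in\{0,\ldots,99\}\).
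The registers of level 0 are empty.
At level \(j\ge1\) we write \(s^-=s-2L_{j+1}\).

\emph{Sending.}
Let \(s\) be an \(m_j\)-marker, and let \(\kappa\) be the string of its free symbols of indices \(1,\ldots,m_j-1\).
Put
\begin{align*}
\mathbf u_j(s)&=\bigl(a_{j-1}(s^-),\ b_{j-1}(s^-)\oplus\kappa\bigr),\\
\mathbf w_j(s)&=\bigl(a_{j+1}(s^-)|j,\ (b_{j+1}(s^-)|j)\oplus\kappa\bigr).
\end{align*}
Let \(C_j(s)\) be the least \(c\) such that
\[
N(\mathbf u_j(s),c)=\step(\mathbf u_j(s),\mathbf w_j(s)).
\]
Set \(c_j(t)=C_j(s)\), where \(s\) is the last \(m_j\)-marker in \((t-\ell_j,t]\), and \(c_j(t)=0\) if there is none.

\emph{Decoding.}
A \emph{\(j\)-frame} is an interval \([s,s+\ell_j)\) in which \(s\) is an \(m_j\)-marker and no other time is.
On it \(c_j\) is constant and equal to \(C_j(s)\).
Let \(J\) be the set of \(j\)-slots in the frame.
Let \(\hat C_j(s)\) be the element of \(\{0,\ldots,99\}\) nearest to
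\begin{equation}\label{decode}
\frac1{\lambda_j|J|}\sum_{r\in J}\Bigl(x_r-\frac12-\sum_{\substack{1\le i<j\\ i\equiv j\ (2)}}\lambda_ic_i(r)\Bigr).
\end{equation}
Take the smaller one in case of a tie, and take 0 if \(J\) is empty.

\emph{Updating.}
Let \([s,s+\ell_j)\) be the last \(j\)-frame contained in \([t-L_j,t)\), and define \(a,b\) by
\[
(a,b\oplus\kappa)=N(\mathbf u_j(s),\hat C_j(s)).
\]
If there is no such frame, put \(s=t-L_j\), \(a=a_{j-1}(s^-)\) and \(b=b_{j-1}(s^-)\).
In both cases set
\begin{equation}\label{update}
a_j(t)=a|j,\quad b_j(t)=(b|j)\oplus\phi\bigl(a|\lfloor j/2\rfloor;s^-,t\bigr).
\end{equation}

The registers of level \(j\) use those of level \(j-1\) and the commands \(c_i\) with \(i\le j-2\).
These commands use only registers of levels below \(j\).
So the definition is an induction on \(j\).

\begin{lemma}\label{lem-symmetry}
Let \(y\in\{0,1\}^{\Nb}\).
For every \(i\ge1\) add \(y_i\) to all free symbols of index \(i\), and change the free symbols of index 0 arbitrarily.
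Then all \(a_j(t)\) and \(c_j(t)\) are unchanged, and \(b_j(t)\) becomes \(b_j(t)\oplus y\).
\end{lemma}
\begin{proof}
By Lemma~\ref{lem-marker}(ii), the frames, the slots, the symbols in (\ref{decode}) and the function \(\phi\) are unchanged, while each \(\kappa\) becomes \(\kappa\oplus y\).
Now use induction in the order of the definition.
The two copies of \(y\) cancel in \(\mathbf u_j(s)\) and in \(\mathbf w_j(s)\).
Hence \(C_j(s)\), \(\hat C_j(s)\) and \(a\) are unchanged, and \(b\) becomes \(b\oplus y\).
\end{proof}

\subsection{The kernel}
Define an auxiliary kernel \(G\) by
\begin{equation}\label{G}
G_t=\frac12+\sum_{j\ge1:\ t\text{ is a \(j\)-slot}}\lambda_jc_j(t).
\end{equation}
Every \(G\)-measure is admissible.
Let \(Z_i(t)\) be \(1\) or \(-1\) according as the \(i\)th symbol of \(b_{2i}(t)\) is 0 or 1, and let \(Z_i(t)=0\) if \(|b_{2i}(t)|<i\).
Put
\[
h_t=\sum_{i\ge1}\lambda_{2i}Z_i(t).
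\]
The kernel of Theorem~\ref{th-1} is
\begin{equation}\label{g}
g_t=\begin{cases}
\frac12+h_{t-3}&\text{if }x_{t-3}^{t-1}=001,\\[2pt]
(\frac14+h_{t-4})/(\frac12+h_{t-4})&\text{if }x_{t-4}^{t-1}=0011,\\[2pt]
(\frac14-h_{t-4})/(\frac12-h_{t-4})&\text{if }x_{t-4}^{t-1}=0010,\\[2pt]
G_t&\text{otherwise.}
\end{cases}
\end{equation}

\begin{lemma}\label{lem-variation}
The kernels \(G\) and \(g\) are computable, lie within \(\epsilon\) of \(1/2\), and have variations \(O(n^{-1/2})\).
\end{lemma}
\begin{proof}
We claim that the registers of level \(j\) depend only on the last \(4L_{j+1}\) symbols, and \(c_j\) only on the last \(5L_{j+2}\).
Both in sending and in updating, \(t-s^-\le3L_{j+1}\), and all marker strings that are consulted have length at most \(L_j\).
By induction, a register of level \(j\) looks back at most \(3L_{j+1}+4L_j\) through level \(j-1\) and \(\phi\), and at most \(L_j+5L_j\) through (\ref{decode}).
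The command \(c_j\) looks back at most \(3L_{j+1}+4L_{j+2}\).
This proves the claim.

All these functions are computable uniformly in \(j\), and \(\lambda_j\) is a constant multiple of \(L_{j+2}^{-1/2}\).
Thus \(G\) and \(h\) are computable, and their \(n\)th variations are at most
\[
99\sum_{j:\ 5L_{j+2}>n}\lambda_j=O(n^{-1/2}).
\]
Since \(|G-1/2|\le\epsilon\) and \(|h|\le\epsilon/99\), the lemma follows from (\ref{g}).
\end{proof}

\section{Proof of Theorem~\ref{th-1}}\label{sec-proof-1}
Let \(F\) be given, and let \(\Gamma\subseteq\Nb\) be an oracle that codes the graphs of all its members.
Let \(B\) be the halting problem relative to \(\Gamma\).
Define \(\alpha\in\{0,1\}^{\Nb}\) as follows.
For each \(i\in B\), set \(\alpha_k=1\) for the least \(k\) such that \(\pi(k)=i\) and \(i\) is enumerated into \(B\) within \(k\) steps.
All other symbols are 0.
Then \(\alpha\) is computable from \(\Gamma\).
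The sum that defines \(\phi(\alpha;s,t)_i\) has one term if \(i\in B\) and none otherwise.

\subsection{Error correction}
Fix \(K\in\Nb\).
We consider a truncated process in which level \(K+1\) is given the right answer.
It has an additional state \(Y(t)\in\{0,1\}^{K+1}\), which evolves by
\[
Y(t)=Y(s)\oplus\phi(\alpha;s,t)\qquad(s\le t).
\]
Replace \(a_{K+1}(t)\) by \(\alpha|(K+1)\) and \(b_{K+1}(t)\) by \(Y(t)\), and put \(c_j=0\) for \(j>K\).
The registers of levels up to \(K\), and the commands \(c_j\) with \(j<K\), remain the same functions of \(X\).
Let \(\Fc_t\) be generated by \(X_{-\infty}^{t-1}\) and \(Y(t)\).
Draw \(X_t\) so that \(p_t=P(X_t=1\mid\Fc_t)\) is given by (\ref{G}) with these commands.

The first \(K+1\) coordinates of \(\phi(\alpha;s,t)\) involve only finitely many marker lengths.
So \(Y(t)\), together with a long enough window of past symbols, is a finite Markov chain.
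In this subsection \(P\) denotes a two-sided stationary version of this chain.
It is admissible.

A \emph{box} of level \(j\) is an interval \([nL_j,(n+1)L_j)\) with \(n\in\Zb\).
Its \emph{span} is \([(n-1)L_j,(n+1)L_j)\).
For \(1\le j\le K\), call the box \emph{good} if each of the four quarters of its span contains a \(j\)-frame, and \(\hat C_j(s)=C_j(s)\) for every \(j\)-frame \([s,s+\ell_j)\) in the span.
Otherwise call it \emph{bad}.
This event belongs to \(\Fc_{(n+1)L_j}\).

\begin{lemma}\label{lem-bad}
Given \(\Fc_{(n-1)L_j}\), this box is bad with probability at most \(\theta^8\).
\end{lemma}
\begin{proof}
We drop the index \(j\) from \(\ell_j,m_j,\lambda_j,L_j\).
By Lemma~\ref{lem-marker}, an \(m\)-marker \(s\) starts a frame with probability at least \(1-\ell2^{-m}=1/2\), given \(\Fc_s\).
At most one frame starts in an interval \([r+\ell,r+2\ell)\).
So, given \(\Fc_r\), the interval \([r,r+3\ell)\) contains a frame with probability at least \(\ell2^{-m-6}/2=1/256\).
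A quarter consists of \(A/6\) such intervals.
Hence the probability that some quarter has no frame is at most \(4(255/256)^{A/6}\).

Next condition on \(\Fc_s\), where \(s\) is an \(m\)-marker, and let \(J\) be the set of \(j\)-slots in \([s,s+\ell)\).
Cut this interval into \(\ell/4\) pieces of length 4.
Given the earlier pieces, the last time of a piece is a \(j\)-slot with probability at least \(1/64\).
Chebyshev's inequality for sums of martingale differences gives
\begin{gather*}
P\bigl(|J|<2^{-9}\ell\bigm|\Fc_s\bigr)\le2^{14}/\ell,\\
P\Bigl(\Bigl|\sum_{r\in J}(X_r-p_r)\Bigr|\ge2^{-11}\lambda\ell\Bigm|\Fc_s\Bigr)\le2^{20}/H^2.
\end{gather*}
Suppose that neither event occurs and that \(s\) starts a frame.
Then (\ref{decode}) differs from \(C_j(s)\) by less than \(1/4\) from the noise, plus at most \(99/(R-1)<1/4\) from the levels \(j+2,j+4,\ldots\).
So \(\hat C_j(s)=C_j(s)\).
Thus a marker starts a wrongly decoded frame with conditional probability at most \(2^{21}H^{-2}\).

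At most one \(m\)-marker in the span has a string that begins before the span.
So the conditional expected number of \(m\)-markers in the span is at most \(1+2L2^{-m}=A+1\).
Now apply (\ref{const-1}).
\end{proof}

\begin{lemma}\label{lem-track}
For \(1\le j\le K\), \(t\in\Zb\) and \(d\in\Nb\),
\[
P\bigl(\dist(b_j(t),Y(t)|j)\ge d\bigr)\le2^{-d}.
\]
\end{lemma}
\begin{proof}
For a box \(\beta\) of level \(j\le K+1\) let
\begin{align*}
D^a(\beta)&=\max_{t\in\beta}\dist(a_j(t),\alpha|j),\\
D^b(\beta)&=\max_{t\in\beta}\dist(b_j(t),Y(t)|j).
\end{align*}
Both are at most \(2j\), and both vanish on levels \(0\) and \(K+1\).

Let \(1\le j\le K\).
The \emph{predecessors} of \(\beta\) are the boxes of levels \(j\pm1\) that contain \(s^-\) for some \(s\) in the span of \(\beta\).
There are at most \(\Delta\) of them, and each ends before that span begins.
A \emph{path} is a sequence of boxes, each a predecessor of the one before.
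By Lemma~\ref{lem-bad} and successive conditioning, any \(r\) given boxes of a path are all bad with probability at most \(\theta^{8r}\).

Call \(\beta\) \emph{exceptional} if for some \(t\in\beta\) either \(a_j(t)|\lfloor j/2\rfloor\ne\alpha|\lfloor j/2\rfloor\), or \((t-3L_{j+1},t]\) contains an \(\ell_k\)-marker with \(k>j/2\).
If \(\beta\) is not exceptional, the last term of (\ref{update}) equals \(\phi(\alpha;s^-,t)\) for all \(t\in\beta\).

\emph{Step 1: a recursion.}
Let \(D\) be \(D^a\) or \(D^b\), and let \(D'\) be its maximum over the predecessors of \(\beta\).
If \(D=D^b\), assume that \(\beta\) is not exceptional.
We claim that
\begin{equation}\label{recursion}
D(\beta)\le\begin{cases}\max(D'-1,0)&\text{if \(\beta\) is good,}\\ D'+3&\text{if \(\beta\) is bad.}\end{cases}
\end{equation}
Consider \(D^b\).
Let \(t\in\beta\), take \(s\) and \(b\) as in (\ref{update}), and put
\[
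z=Y(s^-)|j,\quad u=b_{j-1}(s^-),\quad w=b_{j+1}(s^-)|j.
\]
Then \(\dist(b_j(t),Y(t)|j)\le\dist(b,z)\) and \(\dist(u,z)\le D'+1\).
Since \(\dist(b,u)\le2\), the second case follows.

If \(b_{j+1}(s^-)\ne Y(s^-)|(j+1)\), the tree path between these two strings passes through \(z\), because neither is longer than \(j+1\).
Hence \(\dist(w,z)\le\max(D'-1,0)\).
If \(\beta\) is good, then \([t-L_j,t)\) contains a quarter of the span, and hence a frame, so \(b=\step(u,w)\).
Along the tree path from \(u\) to \(w\), the distance to \(z\) first decreases and then increases, by 1 at each edge.
Thus either \(\dist(b,z)=\dist(u,z)-2\) or \(\dist(b,z)\le\dist(w,z)\).
This gives the first case.
The proof for \(D^a\) is the same, with \(\alpha\) in place of \(Y\).

\emph{Step 2: counting paths.}
Fix a box \(\beta_0\) and \(d\in\Nb\).
Let \(E\) be the event that, for some \(n\ge1\), a path \(\beta_0,\ldots,\beta_{n-1}\) contains at least \((n+d)/8\) bad boxes.
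Then
\[
P(E)\le\sum_{n\ge1}(2\Delta)^n\theta^{n+d}\le\theta^d.
\]
Suppose that \(D(\beta_0)\ge d\) and that \(E\) does not occur.
Let \(\beta_{n+1}\) be a predecessor of \(\beta_n\) that maximizes \(D\).
As long as (\ref{recursion}) applies to \(\beta_0,\ldots,\beta_{n-1}\), induction gives
\begin{equation}\label{growth}
D(\beta_n)\ge d+n-4r_n\ge(n+d)/2,
\end{equation}
where \(r_n\) is the number of bad boxes among them.
In particular the path does not reach level \(0\) or \(K+1\).
It cannot go on for ever either, since \(D\le2K\).

For \(D^a\) this is a contradiction, so \(P(D^a(\beta_0)\ge d)\le\theta^d\).
A wrong prefix of length \(\lfloor j/2\rfloor\) forces \(D^a>j/2\).
With (\ref{const-2}) and Lemma~\ref{lem-marker}(iii), it follows that a box of level \(j\) is exceptional with probability at most \(2\theta^{j/2}\).

For \(D^b\), the path must reach an exceptional box.
Let \(\beta_n\), \(n\ge0\), be the first one.
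By (\ref{growth}) its level is at least \((n+d)/4\).
There are at most \(\Delta^n\) candidates for \(\beta_n\), so
\begin{align*}
P(D^b(\beta_0)\ge d)&\le\theta^d+\sum_{n\ge0}2\Delta^n\theta^{(n+d)/8}\\
&\le5(2\Delta)^{-d}\le2^{-d}.\qedhere
\end{align*}
\end{proof}

\subsection{A process whose samples do not compute \(B\)}
We use three standard facts.
The first is Lebesgue's density theorem: under any probability on Cantor space, a set of positive measure has conditional measure greater than \(0.9\) in some cylinder.

The second is the majority argument of de Leeuw et~al.~\cite{leeuw}.
Let \(\nu\) be a probability on Cantor space that is computable from an oracle \(V\), and let \(I\) be a cylinder with \(\nu(I)>0\).
Suppose that, for each large \(i\), a fixed machine with oracle \((V,\xi)\) decides correctly whether \(i\in B\) for a set of \(\xi\) of \(\nu(\cdot\mid I)\)-measure greater than \(1/2\).
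Then \(V\) computes \(B\).
Indeed, it is enough to search for finitely many halting computations with the same answer and total conditional measure greater than \(1/2\).

The third is the low basis theorem \cite{jockusch}, relativized to \(\Gamma\).
A nonempty subset of Cantor space whose complement is a \(\Gamma\)-enumerable union of cylinders has a member \(W\) such that the halting problem relative to \((\Gamma,W)\) is computable from \(B\).
In particular \((\Gamma,W)\) does not compute \(B\).

Let \(\chi\) be the indicator of the event \(X_0^4=001{\ast}1\).

\begin{lemma}\label{lem-Q}
There are an ergodic \(G\)-measure \(Q\) and a rational number \(\rho\) with the following properties.

(i) For \(Q\)-a.e.\ \(x\in\{0,1\}^{\Zb}\), \((\Gamma,x)\) does not compute \(B\).

(ii) Put \(\zeta_i=E_Q[Z_i(0)\chi]\).
For all large \(i\), we have \(|\zeta_i|>\rho+2^{-23}\) if \(i\notin B\), and \(|\zeta_i|<\rho-2^{-23}\) if \(i\in B\).
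\end{lemma}
\begin{proof}
Let \(\mathcal K\) be the set of \(G\)-measures \(\mu\) such that for all \(i,n,k\in\Nb\)
\begin{equation}\label{K}
\mu\bigl(Z_i(0)Z_i(n)\ne(-1)^{\phi(\alpha|k;0,n)_i}\bigr)\le2^{1-i}+n2^{-k}.
\end{equation}
The event in (\ref{K}) depends on finitely many symbols.

Consider the truncated process with \(K\ge2i\).
If \(Z_i(t)\ne(-1)^{Y_i(t)}\), then \(\dist(b_{2i}(t),Y(t)|2i)>i\).
By Lemma~\ref{lem-track} this has probability at most \(2^{-i}\).
Also \(\phi(\alpha|k;0,n)\ne\phi(\alpha;0,n)\) has probability at most \(n\sum_{k'>k}2^{-\ell_{k'}}\le n2^{-k}\).
So the law of \(X\) satisfies (\ref{K}).
Moreover \(|p_t-G_t|\le99\sum_{j\ge K}\lambda_j\), and \(G\) is continuous.
Hence every weak limit point of these laws, as \(K\to\infty\), lies in \(\mathcal K\).
Thus \(\mathcal K\) is nonempty.

As a subset of \([0,1]^S\), the set \(\mathcal K\) is defined by a \(\Gamma\)-computable list of non-strict rational linear inequalities.
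They express consistency, stationarity, (\ref{K}), and the conditions
\[
\Bigl|\mu(u1)-\int_{\{X_{-|u|}^{-1}=u\}}G^{(k)}\,d\mu\Bigr|\le\frac1k,
\]
where \(G^{(k)}\) is the computed \(1/k\)-approximation of \(G\).
Code the points of \([0,1]^S\) by binary expansions and apply the low basis theorem.
We obtain \(\mu\in\mathcal K\) and \(W\) such that \(W\) computes \(\mu\) but \((\Gamma,W)\) does not compute \(B\).
If \((\Gamma,x)\) computed \(B\) for a set of \(x\) of positive \(\mu\)-measure, then a single machine would do so on a set of positive measure.
The first two facts would then give a computation of \(B\) from \((\Gamma,W)\).
So (i) holds for \(\mu\), and hence for almost every ergodic component \(Q\) of \(\mu\).

Almost every component is a \(G\)-measure.
Indeed, for each \(u\), the averages of the bounded martingale differences \((X_t-G_t)1\{X_{t-|u|}^{t-1}=u\}\) tend to 0 \(\mu\)-a.s.
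It remains to prove (ii) for almost every component.
Letting \(k\to\infty\) in (\ref{K}) gives
\begin{equation}\label{K2}
\mu\bigl(Z_i(0)Z_i(n)\ne(-1)^{\phi(\alpha;0,n)_i}\bigr)\le2^{1-i}.
\end{equation}

Let \(i\notin B\).
Then \(E_\mu[Z_i(0)Z_i(n)]\ge1-2^{2-i}\) for all \(n\).
Average over \(n\).
By the ergodic theorem, the integral of \(1-(E_QZ_i(0))^2\) over the components is at most \(2^{2-i}\).
This is summable in \(i\).
So for almost every \(Q\), \(|E_QZ_i(0)|\to1\), and therefore
\begin{equation}\label{notB}
|\zeta_i|\to E_Q\chi\qquad(i\to\infty,\ i\notin B).
\end{equation}

Let \(i\in B\).
Take \(k\) with \(\pi(k)=i\) and \(\alpha_k=1\), and put \(m=\ell_k\) and \(n_i=2^{m-7}\).
By Lemma~\ref{lem-marker} and Bonferroni's inequality, the \(Q\)-probability that \((0,n_i]\) contains exactly one \(m\)-marker is at least
\[
n_i2^{-m-6}-n_i^24^{-m}=2^{-14}.
\]
For almost every \(Q\), the \(Q\)-probabilities of the events in (\ref{K2}) with \(n=n_i\) are summable over \(i\in B\).
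Hence \(Q(Z_i(0)Z_i(n_i)=-1)\ge2^{-14}-o(1)\).
By stationarity, \(Z_i(0)\) takes each of the values \(\pm1\) with probability at least \(2^{-15}-o(1)\).
Since \(E_Q[\chi\mid\Fc_0]\ge2^{-7}\),
\[
E_Q\chi\pm\zeta_i=E_Q[(1\pm Z_i(0))\chi]\ge2^{-21}-o(1)
\]
as \(i\to\infty\) in \(B\).
Together with (\ref{notB}), this gives (ii) for any rational \(\rho\) close enough to \(E_Q\chi-2^{-22}\).
\end{proof}

\subsection{The probability of the symbol 1}
We now pass from \(G\) to \(g\), and collect all the numbers \(\zeta_i\) in a single probability.
Let \(y\in\{0,1\}^{\Nb}\) and \(U\in[0,1]^{\Zb}\), and put
\[
h^y_t=\sum_{i\ge1}\lambda_{2i}(-1)^{y_i}Z_i(t).
\]
Define \(\Psi(x,y,U)\in\{0,1\}^{\Zb}\) by changing \(x\) as follows.
For \(i\ge1\), add \(y_i\) to each free symbol of index \(i\).
At each free position \(r\) of index 0, write 1 if \(U_r<\frac12+2h^y_{r-3}\), and 0 otherwise.
By Lemma~\ref{lem-symmetry}, the new sequence has the same values \(G_t\) as \(x\), and its \(h_t\) is the \(h^y_t\) of \(x\).

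Let \(X\) have the law \(Q\) of Lemma~\ref{lem-Q}, and let the \(U_r\) be independent uniform variables, independent of \(X\).
Let \(P^y\) be the law of \(X'=\Psi(X,y,U)\).

\begin{lemma}\label{lem-Py}
For every \(y\), \(P^y\) is an ergodic \(g\)-measure, and
\begin{equation}\label{mean}
P^y(1)=Q(1)+2\sum_{i\ge1}(-1)^{y_i}\lambda_{2i}\zeta_i.
\end{equation}
\end{lemma}
\begin{proof}
The pair \((X,U)\) is ergodic, being the product of an ergodic process and an i.i.d.\ process.
So its factor \(X'\) is stationary and ergodic.

The sequences \(X\) and \(X'\) have the same active times, and a.s.\ these are unbounded in both directions.
Suppose that \(t\) is active, and condition on \(X_r,U_r\) for \(r<t\).
This determines \(X'_r\) for \(r<t\), since position \(t-1\) is not free.
Call the symbols from time \(t\) up to, but not including, the next active time a \emph{block}.
The block of \(X\) is \(0\) with probability \(1-G_t\).
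Every other possible block \(w=1w_1w_2\cdots\) ends with its first \(00\), and has probability \(G_t2^{1-|w|}\).

Adding \(y\) to the free symbols of positive index permutes the blocks of each length, so it preserves this law.
A block has a free symbol of index 0 exactly when it begins with \(1w_11\), and that symbol is \(w_1\).
Redrawing it multiplies the probability of \(w\) by \(1+4h^y_{t-2}\) if \(w_1w_2=11\), and by \(1-4h^y_{t-2}\) if \(w_1w_2=01\).
Other blocks are unaffected.
This is exactly the law of the block generated by (\ref{g}) from the past of \(X'\).
Every time lies in some block, so \(P^y\) is a \(g\)-measure.

Under \(Q\), a free symbol of any given index is equally likely to be 0 or 1, because it and the next symbol are drawn at times that are not active.
Adding \(y\) therefore does not change the probability of a 1.
Redrawing the symbols of index 0 increases it by \(E_Q[2h^y_0\chi]\).
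This is (\ref{mean}).
\end{proof}

We complete the proof by showing that \(P=P^y\) satisfies Theorem~\ref{th-1} for almost every \(y\), where the \(y_i\) are independent fair bits.

Suppose not.
Since \(F\) is countable, there is \(f\in F\) for which the following Borel condition on \((x,y,U)\) has positive probability: on the sample taken from \(\Psi(x,y,U)\), the estimator \(f\) gives \(P^y(1)\) to within \(1/k\) for all \(k\).
By Fubini's theorem and Lemma~\ref{lem-Q}(i), we can fix \(x\) such that \((\Gamma,x)\) does not compute \(B\), the active times of \(x\) are unbounded below, and the set \(T\) of successful pairs \((y,U)\) has positive measure.

Code \((y,U)\) by one sequence of fair bits, made of the \(y_i\) and the binary digits of the \(U_r\).
One algorithm computes \(\Psi(x,y,U)\) from \(x\) and these bits, outside the null set where some \(U_r\) equals its threshold.
Choose a cylinder \(I\) in which \(T\) has conditional measure greater than \(0.9\).
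Let \(y^{(i)}\) be \(y\) with the \(i\)th bit flipped.
For large \(i\) this flip preserves \(I\) and the measure.
So both \((y,U)\) and \((y^{(i)},U)\) lie in \(T\) with conditional probability greater than \(0.8\).
By (\ref{mean}),
\[
|P^y(1)-P^{y^{(i)}}(1)|=4\lambda_{2i}|\zeta_i|.
\]
Run \(f\) on the two samples with \(k=\lceil2^{23}/\lambda_{2i}\rceil\).
If both pairs lie in \(T\), the answers give \(|\zeta_i|\) to within \(2^{-24}\).
By Lemma~\ref{lem-Q}(ii), comparison with \(\rho\) then decides whether \(i\in B\), provided that \(i\) is large.
The majority argument now shows that \((\Gamma,x)\) computes \(B\), a contradiction.
With Lemma~\ref{lem-variation}, this proves Theorem~\ref{th-1}.\qed

\section{Proof of Theorem~\ref{th-2}}\label{sec-proof-2}
We first learn the kernel, and then recover the measure by compactness.
The second step is the usual way to compute a unique invariant measure; see \cite{galatolo}.
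We may assume that \(\delta\) is rational.

Since \(g\) is bounded away from 0 and 1, every string occurs infinitely often in \(\omega\) a.s.
For \(|u|=n\ge1\), let \(q(u)\) be the average of the symbols \(X_t\) that follow the first \(\lceil16^n/\delta\rceil\) occurrences of \(u\).
At these times the variables \(X_t-g_t\) are martingale differences.
By Chebyshev's inequality, their average exceeds \(2^{-n}\) in absolute value with probability at most \(\delta4^{-n}\).
Put \(e_n=\gamma(n)+2^{-n}\) and sum over \(u\).
With probability at least \(1-\delta\),
\begin{equation}\label{learn}
|q(u)-g(z)|\le e_{|u|}
\end{equation}
for all nonempty \(u\) and all pasts \(z\) ending in \(u\).

Let \(\mathcal P_n\) be the rational polytope of nonnegative vectors \((Q(u))_{|u|\le n+1}\) that give the empty string the value 1 and satisfy
\begin{align*}
Q(u0)+Q(u1)=Q(0u)+Q(1u)&=Q(u),\\
|Q(u1)-q(u)Q(u)|&\le e_{|u|}Q(u)
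\end{align*}
for \(|u|\le n\), the inequality being imposed for nonempty \(u\) only.
It is computed from a finite prefix of \(\omega\).
On input \((v,k)\), the estimator searches for the least \(n\ge|v|\) such that \(\mathcal P_n\) is nonempty and the range of \(Q(v)\) on it has length less than \(1/k\).
It outputs the lower end of this range.

Assume (\ref{learn}).
Then every \(\mathcal P_n\) contains the vector \((P(u))\), so every output is correct.
Suppose that the search never ends.
Then each \(\mathcal P_n\) with \(n\ge|v|\) has a point with \(|Q(v)-P(v)|\ge1/(2k)\).
A diagonal subsequence converges to a stationary \(Q\ne P\) that satisfies all the inequalities.
By (\ref{learn}), for every \(n\),
\[
|Q(X_0=1\mid X_{-n}^{-1})-g_0|\le2e_n\qquad Q\text{-a.s.}
\]
By martingale convergence \(Q\) is a \(g\)-measure, contrary to uniqueness.\qed

\end{document}
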